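# Nonresponse Weighting with Many Auxiliary Variables: Minimax Error without Full Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey weights are adjusted for nonresponse with response probabilities estimated by maximum likelihood or by calibration. With $n$ sampled units and $v$ auxiliary variables, linearizing the estimated mean typically leaves a remainder of order $v/n$. Bias corrections can reduce it when the units respond independently. We determine what can be achieved under weaker conditions on the dependence between responses. We suppose a logistic response model, response probabilities bounded away from 0 and 1, and a fixed variable of interest that is bounded, as are its regression fits. There are three main results.

1. For every matrix of auxiliary variables of rank $v$, the minimax nonresponse error is of order $n^{-1/2}+v/n$, both under a bounded design effect and under pairwise independence.
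2. When $v\ge 2\sqrt n$ and $n$ is a large power of four, there are auxiliary variables for which exact calibration raises the worst-case error to at least order $(v/n)^{1/2}$. Maximum likelihood followed by a relaxed calibration is rate optimal and doubly robust when the leverages are of order $v/n$.
3. For response homogeneity groups of equal size, $k$-wise independence permits root-$n$ estimation exactly when $v=O(n^{j/(j+1)})$, where $j=\lfloor k/2\rfloor\ge1$.

## 1 Introduction

A Nonresponse Weighting Adjusted (NWA) estimator divides the design weight of each respondent by an estimated response probability. Kim and Kim (2007) linearize this estimator under Maximum Likelihood Estimation (MLE). Hasler (2022) does so under calibration (Deville and Särndal, 1992). She compares the two approaches in one framework, shows that calibration is doubly robust, and observes that its equations fail to have a solution more often. She leaves aside clustered data and the two-step approach, in which MLE is followed by calibration (Haziza and Lesage, 2016).

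In these works the number $v$ of auxiliary variables is fixed. In practice, many variables are needed to make a response model credible. Two questions follow. How many variables can a sample of size $n$ support? Which approach supports the most?

For independent observations, plug-in estimators generally acquire a non-negligible bias when $v$ reaches $\sqrt n$ (Portnoy, 1988). Su et al. (2023) prove this for weighting with a logistic model. They also construct a corrected estimator that is valid up to $v\approx n^{2/3}$, and Lin et al. (2024) reach the same range with the jackknife. In that setting, the limit $\sqrt n$ is thus a defect of particular estimators. Chauvet and Goga (2022) study calibration on many variables under complete response.

Design-based theory usually restricts only joint probabilities of low order. The conditions of Hasler (2022) on the sampling design involve pairs of units. So does her displayed condition on the responses, although she reads it as Poisson sampling. Full independence is a much stronger requirement for a mechanism that the statistician does not control. Skinner and D'Arrigo (2011) treat nonresponse within known clusters, but the source of dependence may go unrecorded.

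We show that under such low-order conditions the limit $\sqrt n$ applies to all estimators. For every matrix of auxiliary variables of rank $v$, and under the boundedness conditions of Section 2, the minimax error of a mean is of order $n^{-1/2}+v/n$. The lower bound holds even when the logistic model is correct and any three units respond independently. Truncated MLE attains it.

We then separate the two approaches. Beyond $\sqrt n$ variables, weights that satisfy the calibration equations exactly can lose a power of $n$, whatever the calibration function. A relaxed two-step estimator avoids the loss and remains doubly robust, provided that the leverages are balanced. Finally, we find the minimax rate for every order of independence in equal response homogeneity groups, for unrecorded clusters of size two in such groups, and for smooth response probabilities on a grid.

The closest lower bounds known to us concern independent data. Robins et al. (2009) perturb the response probability and the regression function together, an idea that we also use. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that first-order estimators are optimal when the nuisance functions have no known structure. In our main result the response model is parametric and correct. The obstruction is that its parameter cannot be distinguished from a small random effect.

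Sections 2 and 3 introduce the assumptions and the estimators. Section 4 gives the minimax error, and Section 5 treats calibration and double robustness. Sections 6 and 7 concern response homogeneity groups and smooth response probabilities. Section 8 is a discussion. All proofs are in the Appendix.

## 2 Framework

A sample $S=\{1,\dots,n\}$ is drawn from a population of size $N$ with inclusion probabilities $\pi_i$. We condition on $S$. To lighten the notation, $y_i$ is the value of the variable of interest multiplied by $n/(N\pi_i)$. The target is
$$T=\sum_{i\in S}y_i .$$
Thus $T/n$ is the full sample Horvitz–Thompson estimator of the mean, and $(\widehat T-T)/n$ is the nonresponse error of an estimator $\widehat T$. The vector $y$ is fixed unless stated otherwise.

The auxiliary vectors $x_i$ form the rows of an $n\times v$ matrix $X$ of rank $v$. The vectors $z_i=nx_i/(N\pi_i)$ form the rows of $Z$. The response indicators are $r_i$, and $p_i=\Pr(r_i=1)$. The *response mechanism* is the unknown law of $r=(r_i)$. An *estimator* is any function, possibly randomized, of $X$, $Z$, $r$ and the respondents' values $y_i$.

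Fix $D\ge1$ and a known $c\in(0,1/4]$, and let $\sigma(t)=1/(1+e^{-t})$. We use the following assumptions on the response mechanism.

- **(R1)** $\mathrm V\left(\sum_i b_ir_i\right)\le D\sum_i b_i^2$ for all $b\in\mathbb R^n$.
- **(R2)** $c\le p_i\le 1-c$ for all $i$.
- **(R3)** $p_i=\sigma(x_i^\top\lambda)$ for some $\lambda\in\mathbb R^v$.
- **(I$_k$)** Any $k$ of the indicators $r_i$ are independent.

Assumption (R1) bounds the design effect of the response phase. It holds under (I$_2$), and for independent clusters of at most $D$ units.

Two regression fits appear in the linearizations, one for MLE and one for calibration:
$$Ay=X\Big\{\sum_i p_i(1-p_i)x_ix_i^\top\Big\}^{-1}\sum_i(1-p_i)x_iy_i,\qquad By=Z\Big(\sum_i p_iz_iz_i^\top\Big)^{-1}\sum_i p_iz_iy_i .$$
For $b\in\mathbb R^n$, let $\kappa(b)$ be the root mean square of the $v$ largest values of $|b_i|$. This is a norm, and $\kappa(b)\le\min(\max_i|b_i|,\ \|b\|/\sqrt v)$. The assumptions on the variable of interest are:

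- **(P1)** $|y_i|\le1$ for all $i$.
- **(P2)** $\kappa(Ay)\le1$.
- **(P3)** $\kappa(By)\le 1$ and $\kappa(ABy)\le1$.

The value 1 only fixes the scale. Assumptions (P2) and (P3) are weaker than boundedness of the fitted values.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. Products, quotients and functions of vectors are taken entrywise. The positive constants $C$ and $c_0$, and the meaning of "$n$ large", depend only on $c$ and $D$, and on the indices $k$, $s$, $d$ where these appear. In particular, they do not depend on $X$. The *minimax error* is the infimum over estimators of the supremum of $\mathrm E|\widehat T-T|$ over all $y$ and all mechanisms that satisfy the stated assumptions.

## 3 Estimation

Let $\tilde\sigma$ equal $\sigma$ where $c/2\le\sigma\le1-c/2$, and continue it along its tangents outside this interval. Let $\widehat\lambda$ solve
$$\sum_{i\in S}\{r_i-\tilde\sigma(x_i^\top\widehat\lambda)\}x_i=0. \tag{3.1}$$
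This is the first-order condition of a strongly convex function, so there is always exactly one solution. Let $\widehat p_i$ be $\sigma(x_i^\top\widehat\lambda)$ truncated to $[c/2,1-c/2]$, and set
$$\widehat T^{mle}=\sum_{i\in S} r_iy_i/\widehat p_i .$$
This is the usual NWA estimator based on MLE whenever the usual fitted probabilities lie in $[c/2,1-c/2]$.

Weights $w_i$, equal to zero for nonrespondents, are *calibrated* if
$$\sum_{i\in S}w_iz_i=\sum_{i\in S}z_i. \tag{3.2}$$
Let the columns of $V$ be an orthonormal basis of the column space of $Z$. The largest leverage $h$ is the largest squared norm of a row of $V$, so that $h\ge v/n$. Let $G=V^\top\mathrm{diag}(r)V$, and obtain $G_+$ from $G$ by raising all eigenvalues below $c/2$ to $c/2$. The two-step estimator is
$$\widehat T^{two}=\sum_{i\in S}w_iy_i,\qquad w=r\left\{1/\widehat p-VG_+^{-1}V^\top(r/\widehat p-1)\right\}. \tag{3.3}$$
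These weights always exist, although some may be negative. They satisfy (3.2) when $G_+=G$. Otherwise, calibration is relaxed only in the directions that the respondents cover poorly. A related spectral relaxation is used under complete response by Cardot et al. (2017).

## 4 Minimax Error I: The Logistic Response Model

### 4.1 Maximum Likelihood

**Result 1.** *Suppose that (R1)–(R3) hold. For every $X$ and every $y$,*
$$\mathrm E\Big|\widehat T^{mle}-T-\sum_{i\in S}(r_i-p_i)\Big\{\frac{y_i}{p_i}-(Ay)_i\Big\}\Big|\le Cv\{\kappa(y)+\kappa(Ay)\}.$$
*If (P1) and (P2) also hold, then $\mathrm E|\widehat T^{mle}-T|\le C(\sqrt n+v)$.*

**Remark 1.** The linear term is that of Kim and Kim (2007). The bound on the remainder needs no condition on the leverages, the moments or the number of the auxiliary variables.

### 4.2 Arbitrary Estimators

**Result 2.** *Let $n$ be large. For every $X$ of rank $v$ and every estimator $\widehat T$, there are a vector $y$ and a response mechanism satisfying (I$_3$), (R2), (R3) and (P1)–(P3) such that*
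$$\Pr\left\{|\widehat T-T|\ge c_0(\sqrt n+v)\right\}\ge 1/10 .$$

By Results 1 and 2, the minimax error under (R2), (R3), (P1) and (P2) is of order $\sqrt n+v$, whichever of (R1), (I$_2$) or (I$_3$) is assumed. Its order depends on $X$ only through the rank. The mean can be estimated uniformly at rate $n^{-1/2}$ if and only if $v=O(\sqrt n)$.

**Remark 2.** The least favorable mechanism is matched to the fixed vector $y$, but only through joint probabilities of order four or more. If (I$_3$) is replaced by (R1), the proof needs only Poisson response and a random effects mechanism. The latter inflates the variance of any linear statistic by a factor of at most $10/9$.

**Remark 3.** Sparsity need not help. If $X$ has orthogonal columns with entries $\pm1$, Result 2 holds even when $\lambda$ is known to have at most one nonzero entry.

**Remark 4.** The bound also has a version with fully independent responses. Regard the $n$ units as a population, sampled with a design whose inclusion probabilities up to order three are those of Bernoulli sampling at rate $1/2$. Consider estimators that use only $X$, these inclusion probabilities and the respondents' data, as calibration at the population level does. The bound of Result 2 holds for them, in the worst case over such designs.

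## 5 Minimax Error II: Calibration and Double Robustness

The next result covers every calibration function and every choice of initial weights.

**Result 3.** *Let $n$ be a large power of four, $2\sqrt n\le v\le n$, and $\pi_i=n/N$. There is a matrix $X$ with orthogonal columns of entries $\pm1$, one column being constant, with the following property. For every rule that computes real weights from $X$ and $r$, there are a vector $y$ and a mechanism satisfying (I$_3$), $p_i\equiv1/2$ and (P1)–(P3) such that, with probability at least $1/60$, either (3.2) fails or*
$$\Big|\sum_{i\in S}w_iy_i-T\Big|\ge c_0\sqrt{nv}.$$

At $v=2\sqrt n$, exact calibration can therefore give an error of order $n^{-1/4}$ for the mean, where MLE gives $n^{-1/2}$. Double robustness, a main reason to calibrate, is available without this loss.

**Result 4.** *Suppose that (R1) and (R2) hold. The weights (3.3) are calibrated with probability at least $1-Chv$. Moreover,*
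$$\mathrm E|\widehat T^{two}-T|\le C(\sqrt n+nh)$$
*in each of the following cases.*

1. *The response model (R3) holds, and $y$ satisfies (P1)–(P3).*
2. *The superpopulation model $y_i=z_i^\top\beta+\varepsilon_i$ holds with $|z_i^\top\beta|\le1$. The errors are centered and uncorrelated with variance at most 1, and the vector $\varepsilon$ is independent of $r$. The expectation includes $\varepsilon$.*

**Remark 5.** Suppose that $h=O(v/n)$, as in Result 3. Then $\widehat T^{two}$ attains the minimax rate under the response model and keeps this rate under the superpopulation model. It is exactly calibrated with probability tending to one when $v=o(\sqrt n)$. The threshold $\sqrt n$ in Result 3 is therefore of the right order.

## 6 Response Homogeneity Groups

Let the columns of $X$ be the indicators of $v$ groups of size $m=n/v$. Assumption (R3) then says that $p_i$ is constant within groups. The *weighting class estimator* estimates each group total by $m$ times the mean of its respondents, or by zero if there are none.

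**Result 5.** *Suppose that (R2), (R3) and (P1) hold for this matrix $X$, and let $n$ be large.*

1. *Let $k\ge2$ and $j=\lfloor k/2\rfloor$. Under (I$_k$), the minimax error is of order*
$$\sqrt n+n\,(v/n)^{(j+1)/2}.$$
2. *Let $m\ge10$ be even. Suppose that each group splits into unknown pairs, and that different pairs respond independently. Then the minimax error is of order $\sqrt n+v$.*

*The weighting class estimator attains both rates.*

**Remark 6.** The number of groups compatible with root-$n$ estimation is of order $n^{1/2}$ for $k=2,3$, of order $n^{2/3}$ for $k=4,5$, of order $n^{3/4}$ for $k=6,7$, and so on. Under Poisson response, groups of size $C\log n$ suffice, because only empty groups cause bias. Unrecorded clusters of size two raise the required group size to order $\sqrt n$.

## 7 Smooth Response Probabilities

Let the units be the $n$ points of a regular grid in $[0,1]^d$. Instead of (R3), suppose that the $p_i$ are the values of a function in the unit ball of the Hölder space $C^s([0,1]^d)$, where $s>0$.

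**Result 6.** *In this model, under (R2), (P1) and any one of (R1), (I$_2$) or (I$_3$), the minimax error for large $n$ is of order*
$$\sqrt n+n^{d/(s+d)}.$$

**Remark 7.** Root-$n$ estimation of the mean is possible if and only if $s\ge d$. For independent and identically distributed data, the critical value in Robins et al. (2009) is $d/2$, for the sum of the smoothness indices of the response probability and the regression function.

## 8 Discussion

Under second-order assumptions and the boundedness conditions of Section 2, each auxiliary variable adds an error of order $1/n$ to the estimated mean in the worst case. No estimator avoids this cost. Methods that support more than order $\sqrt n$ variables must use more information about the joint law of the responses or about the variable of interest.

The results also bear on the choice between one and two steps. With balanced leverages and $v=o(\sqrt n)$, exact calibration is compatible with the optimal rate. Beyond this range it may not be, whereas the relaxed two-step weights remain rate optimal and doubly robust.

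Several questions remain. Our upper bounds for the logistic model require control of the regression fits. The rates for $k\ge4$ are established only for equal groups. We have not sought sharp constants, and we have not considered variance estimation.

## Appendix

Write $\xi=r-p$, and let $P$ be the orthogonal projection onto the column space of $X$. For a random vector $U$, write $\|U\|_{L^2}=(\mathrm E\|U\|^2)^{1/2}$. Under (R2), the linear maps $A$, $B$ and $AB$ have rank at most $v$ and norm at most $C$.

### A.1 Proof of Result 1

Let $\widehat\theta=X\widehat\lambda$. Let $\theta^*$ be the unique vector in the column space of $X$ with $X^\top\{p-\tilde\sigma(\theta^*)\}=0$, and set $\delta=\widehat\theta-\theta^*$. Write $1/\widehat p=F(\widehat\theta)$. The function $F$ is bounded and Lipschitz.

**Lemma 1.** *Suppose that (R1) holds. Let $W$ be an $n\times v$ matrix with orthonormal columns and squared row norms $h_i$. For every fixed $b$,*
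$$\mathrm E\|W^\top(\xi b)\|^2\le D\sum_ih_ib_i^2\le Dv\,\kappa(b)^2 .$$
*Moreover, $\mathrm E\|\delta\|^2\le Cv$.*

*Proof.* Apply (R1) to each column of $W$, and use $0\le h_i\le1$ and $\sum_ih_i=v$. Next, (3.1) gives $X^\top\{\tilde\sigma(\widehat\theta)-\tilde\sigma(\theta^*)\}=X^\top\xi$. The slope of $\tilde\sigma$ is bounded below, so $c_0\|\delta\|^2\le\langle\xi,\delta\rangle\le\|P\xi\|\|\delta\|$. The first part with $b=1$ completes the proof. ∎

*Proof of Result 1.* Under (R2) and (R3), $\theta^*=X\lambda$. The functions $\tilde\sigma$ and $F$ are Lipschitz. They have bounded second derivatives on a neighborhood of each $\theta_i^*$ whose radius depends only on $c$. Hence
$$\tilde\sigma(\widehat\theta)=p+p(1-p)\delta+R,\qquad F(\widehat\theta)=\frac1p-\frac{1-p}{p}\,\delta+R',$$
with $|R_i|+|R_i'|\le C\min(\delta_i^2,|\delta_i|)$.

Let $g=Ay$. Both $g$ and $\delta$ lie in the column space of $X$. The definition of $A$, followed by (3.1), gives
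$$\langle(1-p)y,\delta\rangle=\langle g,p(1-p)\delta\rangle=\langle g,\xi-R\rangle .$$
Writing $r=p+\xi$ in the term that is linear in $\delta$, we obtain
$$\widehat T^{mle}-T=\langle\xi,y/p-g\rangle+\langle g,R\rangle+\langle ry,R'\rangle-\langle P\{\xi y(1-p)/p\},\delta\rangle .$$
By Lemma 1, the last term has expected absolute value at most $Cv\kappa(y)$. For any $b$, separating the $v$ largest entries from the others gives
$$\sum_i|b_i|\min(\delta_i^2,|\delta_i|)\le\kappa(b)\left(\sqrt v\,\|\delta\|+\|\delta\|^2\right).$$
With Lemma 1, this bounds the two middle terms. By (R1), the first term has second moment at most $C\|y\|^2$. ∎

### A.2 Proof of Result 2

Let $\zeta$ be a random vector with $p+\zeta\in[0,1]^n$. The *mechanism with random effect $\zeta$* draws $\zeta$ and then lets the units respond independently with probabilities $p_i+\zeta_i$. The next lemma hides such a mechanism inside a 3-wise independent one. It uses the sine transformation of Krivine (1979).

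**Lemma 2.** *Let $p\in[1/4,3/4]^n$, and let $\zeta$ have the same law as $-\zeta$. Let $M$ be the matrix $\mathrm E\zeta\zeta^\top$ with its diagonal set to zero. Suppose that $\|M\|\le1/32$, which holds in particular if $\|\mathrm E\zeta\zeta^\top\|\le1/32$. Then there is a mechanism with response probabilities $p$ that satisfies (I$_3$) and is an equal mixture of the mechanism with random effect $\zeta$ and another mechanism.*

*Proof.* The sufficient condition holds because $M$ is a difference of two positive semidefinite matrices, each of norm at most $\|\mathrm E\zeta\zeta^\top\|$.

The operator norm is submultiplicative for entrywise products. The entrywise sine therefore satisfies $\|\sin(8\pi M)\|\le\sinh(\pi/4)<1$, and $I-\sin(8\pi M)$ is a correlation matrix. Let $\zeta'$ be one quarter of the vector of signs of a centered Gaussian vector with this covariance. For $i\ne l$,
$$\mathrm E\zeta_i'\zeta_l'=\frac1{16}\cdot\frac2\pi\arcsin\{-\sin(8\pi M_{il})\}=-M_{il}.$$
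Use $\zeta$ or $\zeta'$ as the random effect according to a fair coin. The expectation of $\prod_{i\in I}(r_i-p_i)$ vanishes for $|I|=2$ by construction, and for $|I|=1,3$ by symmetry. This gives (I$_3$) and the stated response probabilities. ∎

We next need a prior that spreads over many directions after the nonlinear link is applied. The use of the Borsuk–Ulam theorem comes from the theory of widths (Pinkus, 1985).

**Lemma 3.** *Let $v\ge3$ and $\ell=\lfloor(v-1)/2\rfloor$. There is a symmetric random vector $\theta$ in the column space of $X$ such that $\|\theta\|^2=\ell/9$, $\max_i|\theta_i|\le1/3$, and $t=\tanh(\theta/2)$ satisfies $\|\mathrm Ett^\top\|\le1/36$.*

*Proof.* Let $Q$ be a positive semidefinite $n\times n$ matrix with trace 1, and let the columns of $U$ be its $\ell$ leading eigenvectors. Let $W$ be an $\ell\times n$ Vandermonde matrix with distinct nodes, so that any $\ell$ of its columns are linearly independent. Set $e(\theta)_i=\mathrm{sign}(\theta_i)(|\theta_i|-1/3)_+$.

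The sphere $\|\theta\|^2=\ell/9$ in the column space of $X$ has dimension $v-1\ge2\ell$. On this sphere, the map
$$\theta\mapsto\left(U^\top\tanh(\theta/2),\ We(\theta)\right)\in\mathbb R^{2\ell}$$
is odd and continuous. By the Borsuk–Ulam theorem it has a zero. At this zero, $e(\theta)$ has at most $\ell$ nonzero entries, so $e(\theta)=0$. Also, $t$ is orthogonal to the columns of $U$, so
$$t^\top Qt\le\|t\|^2/(\ell+1)\le1/36 .$$

Let $\mathcal K$ be the convex hull of the matrices $tt^\top$ over all $\theta$ in the column space that satisfy the two norm constraints. It is compact, and we have shown that $\max_Q\min_{\Sigma\in\mathcal K}\mathrm{tr}(Q\Sigma)\le1/36$. By the minimax theorem, some $\Sigma\in\mathcal K$ has norm at most $1/36$. Take a mixture that represents $\Sigma$, and multiply $\theta$ by an independent fair sign. ∎

Three further observations are used repeatedly.

*One law with two explanations.* For $|t|\le1/2$, let $\mathsf P_t$ be the law of $(r_i,r_iy_i)$ that gives probabilities $1/4$, $1/4+t/2$ and $1/2-t/2$ to $(1,1)$, $(1,-1)$ and $(0,0)$. It arises in both of the following ways.

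- **(a)** The unit responds with probability $(1+t)/2$. Independently, $y_i=\pm1$ has mean $\mu(t)=1/(1+t)-1$.
- **(b)** The value $y_i$ is a fair sign, and the unit responds with probability $1/2+t\,\mathbf 1(y_i=-1)$.

*The assumptions on $y$.* Suppose that, given $\lambda$, the $y_i$ are independent signs whose mean vector has squared norm at most $v$. For $L=A,B,AB$, we have $\mathrm E\kappa(Ly)^2\le\mathrm E\|Ly\|^2/v\le2\|L\|^2$. For every $\epsilon>0$ there is therefore a constant $K\ge1$ such that $y/K$ satisfies (P1)–(P3) with probability at least $1-\epsilon$. A lower bound in probability under such priors transfers to (P1)–(P3), with the error divided by $K$ and the probability reduced by $\epsilon$.

*The term $\sqrt n$.* Let all $y_i$ be fair signs and all $r_i$ fair coins, independently. Given the data, $T$ is a known number plus the sum of the nonrespondents' signs. There are at least $n/4$ nonrespondents with probability tending to one, and then each value of this sum has probability at most $C/\sqrt n$. Hence, for large $n$ and every estimator,
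$$\Pr(|\widehat T-T|\ge c_0\sqrt n)\ge1/2. \tag{A.1}$$

*Proof of Result 2.* By (A.1), we may assume that $v\ge C_0\sqrt n$ for a large constant $C_0$. Take $\theta$ and $t$ from Lemma 3, and define two priors.

Under prior 1, draw $\theta$ and set $p=\sigma(\theta)=(1+t)/2$. Draw independent signs $y_i$ with means $\mu(t_i)$. The response mechanism is Poisson. Note that $\|\mu(t)\|^2\le v$.

Under prior 0, set $\lambda=0$ and draw independent fair signs $y_i$. Given $y$, use the mechanism of Lemma 2 with $\zeta_i=t_i\mathbf 1(y_i=-1)$. This is allowed because $\|\mathrm E\zeta\zeta^\top\|\le1/36$. Here $t$ is part of the response mechanism and is not a parameter.

By (a), the data under prior 1 have law $\mathsf M=\mathrm E\bigotimes_i\mathsf P_{t_i}$. By (b), their law under prior 0 is at least $\mathsf M/2$.

The totals differ. Under prior 0, $\mathrm ET^2=n$. Under prior 1,
$$T=\sum_i\frac{t_i^2}{1+t_i}-\sum_it_i+\sum_i\{y_i-\mu(t_i)\}.$$
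Since $|\theta_i|/3\le|t_i|\le1/6$, the first sum is at least $\Delta=\ell/100$. The rest has second moment at most $2n$, by Lemma 3. For $C_0$ large, Chebyshev's inequality shows that $\Pr_0(T>\Delta/4)$ and $\Pr_1(T<3\Delta/4)$ are both at most $1/20$.

If $\mathsf M(\widehat T\ge\Delta/2)\ge1/2$, then $\Pr_0(\widehat T\ge\Delta/2)\ge1/4$. Otherwise, $\Pr_1(\widehat T<\Delta/2)\ge1/2$. Under one of the priors, $|\widehat T-T|\ge\Delta/4$ therefore has probability at least $1/5$. Rescale $y$ as above with $\epsilon=1/20$. A probability under a prior is an average, so some admissible $y$ and mechanism satisfy the claim. ∎

For Remark 2, use the random effect $\zeta$ without the second component of Lemma 2. Then $\mathrm V(\sum_i b_ir_i)\le(1/4+1/36)\|b\|^2$.

For Remark 3, let $\theta$ be a uniformly chosen column of $X$ multiplied by $\pm\{\ell/(9n)\}^{1/2}$. It has the properties stated in Lemma 3.

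For Remark 4, use each mechanism of prior 0 as the sampling design, followed by independent response with probability $1/2$. Use each Poisson mechanism as the response mechanism after Bernoulli sampling. In both cases the data are those above, with each respondent deleted according to an independent fair coin. An estimator based on them is a randomized estimator in the proof of Result 2.

### A.3 Proof of Result 3

Identify the units with the elements of $\mathbb F_2^{\log_2n}$, and write $\chi_a(i)=(-1)^{a\cdot i}$. Let $u$ be the largest power of two with $2u\le v$. Then $u\ge\sqrt n$ and $u>v/4$. Let $H_1$ and $H_2$ be spanned by the first and by the last $\log_2u$ basis vectors. Their sum is the whole space. Take as columns of $X$ any $v$ distinct characters that include all $\chi_a$ with $a\in H_1\cup H_2$.

Let the $y_i$ be independent fair signs. Set $J_i=\mathbf 1(y_i=1)$ and $\tau=\sqrt{u/n}/128$. Draw $(a,b)$ uniformly from $H_1\times H_2$, and define
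$$\zeta=(1/2-\tau J)\chi_{a+b}+\tau J(\chi_a-\chi_b)/2 .$$
The conditional response probability $1/2+\zeta_i$ equals

- $1-\tau J_i$ on $S_0=\{\chi_a=\chi_b\}$,
- $2\tau J_i$ on $S_+=\{\chi_a=1,\ \chi_b=-1\}$,
- $0$ on the remaining units.

Fix $y$. Since $a+b$ is uniform, the first term of $\zeta$ has a diagonal second moment matrix, of norm at most $1/4$. The second moment matrix of the second term has norm at most $\tau^2n/u=128^{-2}$. Hence $\mathrm E\zeta\zeta^\top$ is within $1/64$ of a diagonal matrix in operator norm, and its off-diagonal part has norm at most $1/32$. Apply Lemma 2 to $\zeta$ multiplied by an independent fair sign.

Let $\mathcal E$ be the event that the random effect used is $+\zeta$ and that $a,b\ne0$. It is independent of $y$ and has probability $(1-1/u)^2/4$. Condition on $\mathcal E$, $a$, $b$ and $r$. The weights are then fixed, and the $y_i$ are independent. All respondents lie in $S_0\cup S_+$. Those in $S_+$ have $y_i=1$, and those in $S_0$ have mean $-\tau/(2-\tau)$.

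Suppose that the weights are calibrated. Calibration on $\chi_a-\chi_b$ gives $\sum_{S_+}w_i=0$. Calibration on the constant then gives $\sum_{S_0}w_i=n$. Thus
$$\sum_iw_iy_i=\sum_{i\in S_0}w_iy_i=-\frac{n\tau}{2-\tau}+W,$$
where $W$ is a weighted sum of independent centered two-point variables. Their probabilities lie in $[1/3,2/3]$, so $\mathrm EW^4\le3(\mathrm EW^2)^2$. Hölder's inequality gives
$$(\mathrm EW^2/3)^{1/2}\le\mathrm E|W|=2\,\mathrm EW_-\le2\{\mathrm EW^2\,\Pr(W\le0)\}^{1/2},$$
and hence $\Pr(W\le0)\ge1/12$.

With probability at least $(1-1/u)^2/48$, the weights are therefore not calibrated or the estimate is at most $-n\tau/2$. On the other hand, $\Pr(T<-n\tau/4)\le C/u$. Finally, $n\tau/4\ge\sqrt{nv}/1024$. For large $n$, rescaling $y$ as in Section A.2 with a small enough $\epsilon$ proves the result. ∎

### A.4 Proof of Result 4

Let $G_0=\mathrm EG$. Its eigenvalues are at least $c$. Let $\Pi$ be the projection onto the eigenspaces of $G$ with eigenvalues below $c/2$. The next lemma shows that a fixed vector has only a small component in these random eigenspaces. It is a mean square version of the argument of Davis and Kahan (1970).

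**Lemma 4.** *Under (R1) and (R2), $\|\Pi b\|_{L^2}\le(2/c)\sqrt{Dh}\,\|b\|$ for every fixed $b\in\mathbb R^v$.*

*Proof.* We have $(G-G_0)b=V^\top\{\xi\,(Vb)\}$, so Lemma 1 gives
$$\mathrm E\|(G-G_0)b\|^2\le Dh\|b\|^2. \tag{A.2}$$
Let $\rho\le1$ be the supremum of $\|\Pi b\|_{L^2}$ over fixed unit vectors $b$. Since $\Pi$ commutes with $G$,
$$\Pi b=\Pi(G_0-G)G_0^{-1}b+G\Pi G_0^{-1}b .$$
On the range of $\Pi$, the norm of $G$ is at most $c/2$. Hence $\rho\le\sqrt{Dh}/c+\rho/2$. ∎

*Proof of Result 4.* If $G_+\ne G$, then $\|G-G_0\|>c/2$. Summing (A.2) over an orthonormal basis shows that this has probability at most $4Dhv/c^2$.

Let $\eta=r/\widehat p-1$ and $b_0=V^\top\{pF(\theta^*)-1\}$. The vector $b_0$ is fixed and has norm at most $C\sqrt n$. It is zero under (R3). We have
$$V^\top\eta-b_0=V^\top\{\xi F(\theta^*)\}+V^\top\big[r\{F(\widehat\theta)-F(\theta^*)\}\big],$$
so Lemma 1 gives
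$$\|V^\top\eta-b_0\|_{L^2}\le C\sqrt v\le C\sqrt{nh}. \tag{A.3}$$
Also, the matrix $L=I-G_+^{-1}G$ is symmetric and satisfies $L=\Pi L\Pi$ and $\|L\|\le1$.

*Case 1.* Write $By=V\gamma$ and $e=y-By$. Then $V^\top(pe)=0$ and $\|\gamma\|+\|e\|\le C\sqrt n$. Since $V^\top(ry)=V^\top(\xi e)+G\gamma$,
$$\widehat T^{two}-T=\langle\eta,e\rangle-\left\langle V^\top\eta,\ G_+^{-1}V^\top(\xi e)-L\gamma\right\rangle .$$
The first term is the error of $\widehat T^{mle}$ for the variable $e$. Since $\kappa(e)\le2$ and $\kappa(Ae)\le2$, Result 1 and (R1) bound its expected absolute value by $C(\sqrt n+v)$. In the second term, both vectors have $L^2$ norm at most $C\sqrt{nh}$, by (A.3) and Lemmas 1 and 4.

*Case 2.* Write $Z\beta=V\gamma$, so that $\|\gamma\|\le\sqrt n$. Since $V^\top(w-1)=LV^\top\eta$,
$$|\widehat T^{two}-T|\le\|\Pi\gamma\|\,\|\Pi V^\top\eta\|+|\langle w-1,\varepsilon\rangle| .$$
By Lemma 4 and (A.3), the product has expectation at most $Cnh$. We always have $\|w-1\|\le(1+2/c)\|\eta\|\le C\sqrt n$, so the last term has expectation at most $C\sqrt n$. ∎

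### A.5 Proof of Result 5

The lower bound $c_0\sqrt n$ in Results 5 and 6 follows from (A.1). For the other terms we use the following principle. Suppose that each of two priors comes with an event that is independent of $y$ and has probability at least $1/2$. Suppose that the data have the same conditional law given these events. Conditioning and Jensen's inequality then give
$$\text{minimax error}\ \ge\ |\mathrm E_1T-\mathrm E_0T|/4. \tag{A.4}$$

*Upper bounds.* Consider a group with response probability $p$ and mean $\bar y$, and let $mE$ be the error in its estimated total. With sums taken over the group, set
$$U=\frac1{mp}\sum_i\xi_i(y_i-\bar y),\qquad W=\frac1{mp}\sum_i\xi_i .$$
Then $|E|\le2$ and $(1+W)E=U$, including when the group has no respondent. It follows that $|E|\le|U|+2|W|$ and
$$E=U\sum_{l=0}^{j-1}(-W)^l+(-W)^jE .$$

Under (I$_{2j}$), polynomials in $r$ of degree at most $2j$ have the same expectation as under Poisson response. Thus $\mathrm EU^{2j}+\mathrm EW^{2j}\le Cm^{-j}$. As $j+1\le2j$, the last term has expected absolute value at most $Cm^{-(j+1)/2}$. These terms contribute at most $Cnm^{-(j+1)/2}$ in total.

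The sum over groups of $mU\sum_{l<j}(-W)^l$ has degree at most $j$, so its second moment can also be computed under Poisson response. Its terms are then independent. They are centered, because $\mathrm E(\xi_iW^l)$ is constant within a group and $\sum_i(y_i-\bar y)=0$. Each has variance at most $Cm$, because $W$ is bounded. This sum contributes at most $C\sqrt n$.

For $j=1$ the argument uses only (R1), so it also proves the upper bound in part 2.

*Lower bound in part 1.* Let $z=1/\{2(j+1)\sqrt m\}$. For $0\le l\le j+1$, put mass $2^{-j}\binom{j+1}{l}$ at $t=lz$. The even values of $l$ define a probability law $\nu_+$, and the odd values define a probability law $\nu_-$. These laws have the same moments up to order $j$, and
$$\int\mu\,d(\nu_+-\nu_-)=\frac{2^{-j}(j+1)!\,z^{j+1}}{\prod_{l=0}^{j+1}(1+lz)}\ge c_0m^{-(j+1)/2}. \tag{A.5}$$

Fix $y\in\{-1,1\}^m$. Let $R_\pm$ be the mechanism in one group that draws a common $t$ from $\nu_\pm$ and then lets the units respond independently as in (b). Let $R=(R_++R_-)/2$, and let $\mathsf U$ be the uniform law on $\{0,1\}^m$.

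We first complete $R$ to a $(2j+1)$-wise independent law, by a duality argument in the spirit of O'Donnell and Zhao (2018). Since $2t\le m^{-1/2}$, we have $|\mathrm E_R\prod_{i\in I}(2r_i-1)|\le m^{-|I|/2}$. The squares of these numbers, over nonempty $I$, sum to at most $e-1<2$. A polynomial $f$ of degree at most $q$ satisfies $\|f\|_{L^2(\mathsf U)}\le e^q\|f\|_{L^1(\mathsf U)}$ (O'Donnell, 2014, Theorem 9.22). For $f$ of degree at most $2j+1$, we obtain
$$|\mathrm E_Rf-\mathrm E_{\mathsf U}f|\le K\|f\|_{L^1(\mathsf U)},\qquad K=\sqrt2\,e^{2j+1}.$$
By the Hahn–Banach theorem, there is a function $\phi$ with $|\phi|\le K$ and $\mathrm E_{\mathsf U}(\phi f)=\mathrm E_Rf-\mathrm E_{\mathsf U}f$ for all such $f$. Set
$$\alpha=\frac1{1+K},\qquad \mathsf L=(1-\phi/K)\,\mathsf U,\qquad Q_\pm=\alpha R_\pm+(1-\alpha)\mathsf L .$$
Then $\mathsf L$ and $Q_\pm$ are probability laws. The average of $Q_+$ and $Q_-$ agrees with $\mathsf U$ up to degree $2j+1$. Since $R_+$ and $R_-$ agree up to degree $j$, each of $Q_\pm$ agrees with $\mathsf U$ up to degree $j$.

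For a sign $\omega$, define a prior independently in each group.

- With probability $1/(1+\alpha)$, the group is *dependent*. It has $p=1/2$ and independent fair signs $y_i$.
- Otherwise, draw $t$ from $\nu_{-\omega}$ and use (a), with Poisson response.

The response mechanism draws one fair sign $\omega'$ for the whole sample. Given $\omega'$, the groups respond independently, and each dependent group uses the law $Q_{\omega'}$ constructed from its own values $y$.

This mechanism satisfies (I$_{2j+1}$). Indeed, let $1\le|I|\le2j+1$. Given $\omega'$, the expectation of $\prod_{i\in I}\xi_i$ vanishes unless every group that meets $I$ is dependent and contains at least $j+1$ of its elements. In that case $I$ lies in a single group, and the two values of $\omega'$ give opposite expectations.

Given $\omega'=\omega$, the data of the groups are independent, with common law
$$\frac1{1+\alpha}\Big\{\alpha\int\mathsf P_t^{\otimes m}\,d(\nu_++\nu_-)(t)+(1-\alpha)\bar{\mathsf L}\Big\},$$
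where $\bar{\mathsf L}$ is the law of the data generated by fair signs and $\mathsf L$. This law does not depend on $\omega$. The prior mean of $T$ is $n\alpha(1+\alpha)^{-1}\int\mu\,d\nu_{-\omega}$. Inequalities (A.4) and (A.5) give the lower bound $c_0nm^{-(j+1)/2}$.

*Lower bound in part 2.* Call a group *paired* if it has independent fair signs $y_i$, a uniformly chosen partition into pairs, and the following mechanism. Each pair independently draws a common value $t_i=\pm1/4$ with equal probabilities, and its units then respond as in (b). All response probabilities equal $1/2$.

Since $\mathsf P_t$ is affine in $t$, the law of the data of a paired group is determined by the numbers $\mathrm E\prod_{i\in I}t_i$, averaged over the partition. They vanish for odd $|I|$. For $|I|=2l$ they equal $4^{-2l}$ times the probability that $I$ is a union of pairs, which is
$$\frac{(2l-1)!!}{(m-1)(m-3)\cdots(m-2l+1)} .$$
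This fraction equals $\mathrm E\Gamma^{2l}$, where $\Gamma$ is a standard normal variable divided by the square root of an independent $\chi^2_{m+1}$ variable. In particular, $\mathrm E\Gamma^m=1$.

Let $f$ be a polynomial of degree at most $m$ with $|f|\le1$ on $[-1/2,1/2]$. The extremal property of Chebyshev polynomials gives $|f(x)|\le(4|x|)^m$ outside this interval. Hence $|\mathrm Ef(\Gamma/4)|\le2$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[-1/2,1/2]$, of total variation at most 2, with the same moments as $\Gamma/4$ up to order $m$. The data of a paired group therefore have law $\int\mathsf P_t^{\otimes m}d\nu(t)$.

Let $a\le3/2$ be the mass of $\nu^+$, so that $\nu^-$ has mass $a-1$. Define two priors, independently in each group. Under prior 1, draw $t$ from $\nu^+/a$ and use (a). Under prior 0, the group is paired with probability $1/a$. Otherwise, draw $t$ in proportion to $\nu^-$ and use (a).

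The two priors give exactly the same law of the data. Their means of $T$ differ by $(n/a)\int\mu\,d\nu$. On $[-1/2,1/2]$, we have $|\mu(t)-\sum_{l=1}^m(-t)^l|\le2^{-m}$. Thus, for $m\ge10$,
$$\int\mu\,d\nu\ge\frac1{16(m-1)}-2^{1-m}\ge\frac1{32m}.$$
Inequality (A.4) gives the lower bound $c_0v$. ∎

### A.6 Proof of Result 6

Let $J=\lceil n^{1/(s+d)}\rceil$, and divide $[0,1]^d$ into $J^d$ equal cubes. Each contains at most $CJ^s$ units. Both $J^d$ and $nJ^{-s}$ are of order $n^{d/(s+d)}$.

*Upper bound.* Let $P$ now project onto the piecewise polynomials of degree at most $\lfloor s\rfloor$. Its rank is at most $CJ^d$, and $\|Pp-p\|\le C\sqrt nJ^{-s}$. Set $\widehat p=\max(Pr,c/2)$ and
$$u=Pr-p=P\xi+(Pp-p).$$
Then $|1/\widehat p_i-1/p_i+u_i/p_i^2|\le Cu_i^2$. Up to a term bounded by $C\|u\|^2$, the error of $\sum_ir_iy_i/\widehat p_i$ equals
$$\langle\xi,(I-P)(y/p)\rangle-\langle P(\xi y/p^2),P\xi\rangle-\langle ry/p^2,Pp-p\rangle .$$
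By (R1) and Lemma 1, the expected absolute error is at most $C(\sqrt n+J^d+nJ^{-s})$.

*Lower bound.* Fix a smooth function with values in $[0,1]$ that is supported inside the unit cube and equals 1 on a central subcube. Place a rescaled copy in each cube, and let $\varphi_i$ be its value at unit $i$. For large $n$, $\sum_i\varphi_i^2\ge c_0n$.

Let $z=aJ^{-s/2}$, where $a$ is a small constant. Independently in each cube, draw a uniform angle $\psi$ and a fair sign $\epsilon$. The angle $\psi'=\psi+\epsilon z$ is also uniform and independent of $\epsilon$. Set
$$f_i=\tfrac12+\varphi_i\epsilon z\sin\psi,\qquad g_i=\tfrac18\varphi_i\cos\psi' .$$

Under prior 0, the angles $\psi$ are the parameters. Under prior 1, the angles $\psi'$ are the parameters. Define $p_i$ and $\mu_i$ by requiring that $p_i$ and $p_i\mu_i$ be the conditional means of $f_i$ and $g_i$ given the parameters:
$$\text{prior 0:}\quad p_i=\tfrac12,\qquad p_i\mu_i=\tfrac18\varphi_i\cos z\cos\psi,$$
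$$\text{prior 1:}\quad p_i=\tfrac12-\varphi_iz\sin z\cos\psi',\qquad p_i\mu_i=\tfrac18\varphi_i\cos\psi' .$$
For small $a$, the $p_i$ lie in $[1/4,3/4]$ and come from a function in the Hölder ball, and $|\mu_i|\le1/2$. Draw independent signs $y_i$ with means $\mu_i$.

Under both priors, the signs $\epsilon$ belong to the response mechanism, through the random effect
$$\zeta_i=\frac{f_i-p_i+y_i(g_i-p_i\mu_i)}{1+y_i\mu_i}.$$
Given the parameters and $y$, each $\zeta_i$ is the sign $\epsilon$ of its cube times a fixed number of absolute value at most $3z$. For small $a$, we have $p+\zeta\in[0,1]^n$ and $\|\mathrm E\zeta\zeta^\top\|\le CJ^sz^2\le1/32$. Lemma 2 provides a mechanism satisfying (I$_3$).

Condition on the event that $\zeta$ is the random effect used. Given all angles and signs $\epsilon$, the units are independent, and
$$\Pr(r_i=1,\ y_i=\pm1)=(f_i\pm g_i)/2 .$$
The conditional law of the data is thus the same under both priors. We have $\mathrm E_0T=0$. Under prior 1, expand $1/p_i$ in a geometric series. Every resulting term of $\mu_i$ has nonnegative expectation, and the term of first order gives
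$$\mathrm E_1T\ge\tfrac14z\sin z\sum_i\varphi_i^2\ge c_0nJ^{-s}.$$
Inequality (A.4) completes the proof. ∎
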